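# High-dimensional sliced inverse regression with endogeneity and no instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced inverse regression (SIR) can be inconsistent when the covariates of a multiple index model are correlated with its noise, and the existing remedy requires valid instruments. We ask what can be learned when there are none. Suppose the covariates and noise are jointly elliptical and the unknown link is monotone in the noise. We show that the index spaces compatible with the data are exactly the minimizers of an explicit criterion. In the Gaussian case, this amounts to minimizing the $R^2$ from regressing the response on the candidate indices and its own conditional normal score. Consequently, at least $d-1$ of the $d$ directions are always identified, and all $d$ are identified unless the noise acts only by shifting the indices. For Gaussian covariates and noise and smooth links, we construct a two-stage estimator with error of order $\{s\log(pn)/n\}^{1/2}$ when $s$ of the $p$ covariates are relevant. The covariance between covariates and noise may be dense and impossible to estimate. Under a coverage condition, the estimator needs only polynomially many lasso fits. Its rate is minimax optimal in high dimensions, and neither instruments nor exogeneity would improve it.

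## 1 Introduction

Sufficient dimension reduction seeks a few linear combinations of a covariate vector $X\in\mathbb R^p$ through which it acts on a response $y$. The usual formulation is the multiple index model
$$
y=f(B^\top X,\varepsilon),\tag{1}
$$
where $B$ is a $p\times d$ matrix of rank $d<p$, the link $f$ is unknown, and $\varepsilon$ is scalar noise. The target is the index space $\operatorname{col}(B)$. When $\varepsilon$ is independent of $X$, it can be estimated by SIR (Li, 1991). If only $s$ rows of $B$ are non-zero, lasso SIR attains the rate $(s\log p/n)^{1/2}$ (Lin et al., 2019).

Nghiem et al. (2024) studied (1) with endogenous covariates. For jointly Gaussian $(X,\varepsilon)$, they showed that SIR generally fails unless the coefficient vector $\gamma$ in the regression of $\varepsilon$ on $X$ lies in $\operatorname{col}(B)$. Their remedy uses $q$ valid instruments, with each covariate depending on at most $r$ of them. It has an error bound of order $r\{s\log(pq)/n\}^{1/2}$. This raises a prior question. Does endogeneity remove $\operatorname{col}(B)$ from the distribution of $(y,X)$, or does it only hide it from SIR?

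In this article, we answer the question for elliptical distributions and links that are monotone in the noise. Endogeneity removes at most one direction, and it does so exactly when $f(u,e)=f_0(u+ev)$ for a vector $v$. For every other link, $\operatorname{col}(B)$ is the unique $d$-dimensional minimizer of a criterion that involves only $d$-dimensional regressions. Since the criterion does not involve $\gamma$, it leads to an estimator that attains the exogenous rate with no sparsity assumption on $\gamma$.

Identification without excluded instruments has a long history. It has been based on heteroskedasticity (Klein and Vella, 2010; Lewbel, 2012), non-normal regressors (Park and Gupta, 2012), and nonlinear first stages (Escanciano et al., 2016; Gao and Wang, 2023). Recently, Dong et al. (2026) constructed instruments from the covariates, in fixed dimension, by restricting $E(\varepsilon\mid X)$ to a specified function space. In high dimensions, Guo et al. (2022) and Wang and Shah (2025) rely on confounders that load on many covariates. Our setting permits independent normal covariates, all endogenous, with an unknown nonseparable link.

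The closest precedent is the additive model $y=\psi(B^\top X)+\varepsilon$. There, Gaussian endogeneity adds a linear term to the regression function, which can be handled by principal Hessian directions (Li, 1992) or partially linear index models (Xia et al., 1999). That argument depends on additivity. Our criterion is related instead to the use of Wasserstein distance from normality in projection pursuit (Mukherjee et al., 2023) and independent component analysis (Laplante et al., 2026), and to the maximal correlation characterization of conditional ranks (Spady and Stouli, 2018). To our knowledge, its immunity to endogeneity, the identified set it yields, and the instrument-free rate are new.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P(A)$ for the projection onto $\operatorname{col}(A)$. Let $\|v\|_{(k)}$ be the maximum of $x^\top v$ over unit vectors $x$ with at most $k$ non-zero entries. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_V$ is the $N(0,V)$ density. Finally, $\mathcal I(\tau)=\phi\{\Phi^{-1}(\tau)\}$ for $0<\tau<1$, and $\mathcal I(\tau)=0$ otherwise. All proofs are in the Appendix.

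## 2 Endogeneity without instruments

This section determines which index spaces are compatible with the distribution of $(y,X)$, and then examines the role of the assumptions.

### 2.1 A least-$R^2$ principle

**Condition 1.** The vector $(X,\varepsilon)$ is elliptical, with mean zero, finite nonsingular covariance, and an everywhere positive density.

**Condition 2.** The link $f$ is measurable and nondecreasing in its last argument. The response has finite variance and is not almost surely a function of $X$.

Ellipticity is the standard justification for the linearity condition of SIR. Monotonicity in a scalar error is standard in nonseparable models (Chernozhukov and Hansen, 2005), and here it permits binary and censored responses. Finite variance can be arranged by replacing $y$ with $\arctan y$. Throughout, $\Sigma=\operatorname{Cov}(X)$ and
$$
\varepsilon=\gamma^\top X+\sigma e,\qquad \gamma=\Sigma^{-1}\operatorname{Cov}(X,\varepsilon),\quad \operatorname{Var}(e)=1,\quad\sigma>0.
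$$
Call a subspace *admissible* if it is the index space of some model (1) that satisfies Conditions 1–2 and generates the observed law of $(y,X)$.

For a $k$-dimensional subspace $\mathcal W$, choose a basis $W$ with $W^\top\Sigma W=I_k$ and put $z=W^\top X$. Let $Q(\cdot\mid z)$ be the conditional quantile function of $y$. Let $q_k(\cdot\mid z)$ be the conditional quantile function of coordinate $k+1$ of the spherical vector $(\Sigma^{-1/2}X,e)$, given that its first $k$ coordinates equal $z$. Define
$$
J(\mathcal W)=\|E(zy)\|^2+\eta(\mathcal W)^2,\qquad
\eta(\mathcal W)=E\int_0^1Q(\tau\mid z)\,q_k(\tau\mid z)\,d\tau.\tag{2}
$$
This does not depend on the basis. A spherical law is determined by the law of one coordinate, so $J$ depends only on the law of $(y,X)$.

In the Gaussian case $q_k=\Phi^{-1}$. If the conditional distribution function $F(\cdot\mid z)$ of $y$ is continuous, then $J(\mathcal W)/\operatorname{Var}(y)$ is the $R^2$ from the linear regression of $y$ on $z$ and the normal score $\Phi^{-1}\{F(y\mid z)\}$. Equivalently, $\operatorname{Var}(y)-J(\mathcal W)$ is the mean squared Wasserstein distance from the law of $y$ given $z$ to the nearest homoskedastic normal linear model.

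Call $(v,b)\in\mathbb R^d\times\mathbb R$ an *invariant direction* of $f$ if, for every real $\lambda$, we have $f(u+\lambda v,e+\lambda b)=f(u,e)$ almost everywhere. These directions form a linear space $N_f$. Put
$$
\mathcal S_0=\{Ba:\ a^\top v=0\text{ for all }(v,b)\in N_f\}.
$$

**Theorem 1.** *Under Conditions 1–2, the following are equivalent for a subspace $\mathcal W\subseteq\mathbb R^p$:*

*(i) $\mathcal W$ minimizes $J$ over all subspaces;*

*(ii) $\mathcal W$ is admissible;*

*(iii) $\mathcal W\supseteq\mathcal S_0$.*

Thus, in the Gaussian case, the true indices are those on which the regression looks least like a normal linear model, whatever the value of $\gamma$.

Say that no index is redundant if $N_f$ contains no vector $(v,0)$ with $v\ne0$. This can always be arranged by reducing $d$.

**Corollary 1.** *Suppose Conditions 1–2 hold and no index is redundant. Then exactly one of the following is true.*

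*(a) The space $\operatorname{col}(B)$ is the only admissible subspace of dimension at most $d$. In particular, both $d$ and $\operatorname{col}(B)$ are identified.*

*(b) Almost everywhere, $f(u,e)=f_0(u+ev)$ for some $f_0$ and $v\ne0$. Then $\mathcal S_0=\{Ba:a^\top v=0\}$ is identified and has dimension $d-1$, while the remaining direction is unrestricted.*

For example, (a) holds for $y=\exp(\beta^\top X)\varepsilon$, and for $y=1\{\psi(\beta^\top X)+\varepsilon>0\}$ with any continuous non-affine $\psi$. By contrast, all five links in the main simulation study of Nghiem et al. (2024) have the form $f_0(u+ev)$. Their three single index links are also monotone, so $\mathcal S_0=\{0\}$ for them. Under Condition 1, those links cannot be handled without further information, such as instruments.

### 2.2 The role of the conditions

Monotonicity cannot be dropped. Let $X_1,X_2,X_3,e$ be independent standard normal variables. Then
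$$
y=\operatorname{sgn}(X_3)X_2+(X_1+e)=X_1+\operatorname{sgn}(X_3)\{X_2+\operatorname{sgn}(X_3)e\}.
$$
Each bracketed noise term is jointly Gaussian with $X$. Neither link has a non-zero invariant direction, yet the two index spaces differ.

On the other hand, identification is not peculiar to elliptical laws.

**Proposition 1.** *Consider models (1) in which $X$ has support $\mathbb R^p$, the link is continuous and strictly increasing in its last argument, and $\varepsilon=\gamma^\top X+e$. Here $e$ is independent of $X$, with an unknown continuous distribution function that is strictly increasing on $\mathbb R$. If $N_f=\{0\}$ and $\gamma\notin\operatorname{col}(B)$, then every such model generating the same law of $(y,X)$ has an index space containing $\operatorname{col}(B)$.*

The case $\gamma\notin\operatorname{col}(B)$ is the one in which SIR fails. What ellipticity adds is a criterion that can be evaluated without estimating $\gamma$.

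## 3 An instrument-free two-stage estimator

From now on $(X,\varepsilon)$ is Gaussian. Fix cut points $t_1<\dots<t_H$ and put $Y_h=1\{y>t_h\}$, $Y=(Y_1,\dots,Y_H)^\top$ and $T=\sum_hY_h$. The slice label $T$ also follows a monotone model (1), and we compute $J$ with $T$ in place of $y$.

We also slice the indices. Let $A_0=\mathbb R^d$, and let $A_j$, $j\ge1$, be finitely many cubes specified in Section 4. For a $p\times d$ matrix $W$ of full rank, write $z=W^\top X$, $V=W^\top\Sigma W$ and $F_h(z)=E(Y_h\mid z)$. Define
$$
\eta_{hj}(W)=E[\mathcal I\{F_h(z)\}1\{z\in A_j\}],\qquad
\mu_{hj}(W)=E[\{X-E(X\mid z)\}Y_h1\{z\in A_j\}].
$$
The conditional quantile function of $T$ is $\sum_h1\{\tau>1-F_h(z)\}$, so (2) becomes
$$
J(W)=\|V^{-1/2}E(zT)\|^2+\Big\{\sum_h\eta_{h0}(W)\Big\}^2.
$$

We use $J$ to locate $\operatorname{col}(B)$ roughly, and a second criterion to locate it precisely. Let $\varepsilon^\perp$ be the standardized residual of $\varepsilon$ on $B^\top X$. Given $B^\top X$, the variable $Y_h$ indicates an upper tail of $\varepsilon^\perp$. Hence
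$$
\mu_{hj}(B)=\eta_{hj}(B)\operatorname{Cov}(X,\varepsilon^\perp).\tag{3}
$$
In other words, endogeneity displaces all slice means in one direction, by amounts that a $d$-dimensional regression determines up to a common factor. We measure departure from (3) by
$$
R(W)=\max_{h,h'}\ \max_{j,j'\ge1}\ \|\eta_{h'j'}\mu_{hj}-\eta_{hj}\mu_{h'j'}\|_{(2s)}.
$$

Suppose we have $2n$ independent observations, $n\ge3$, split into equal halves. Put
$$
\ell=s\log(pn),\qquad \delta_n=(\ell/n)^{1/2},\qquad \mathbb G=n^{-1}\mathbb Z\cap[-n,n].
$$

**Stage 1.** Using the first half, compute $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and form one of two lists of candidates.

The *exhaustive list* contains all $p\times d$ matrices with entries in $\mathbb G$ and at most $s$ non-zero rows. The *lasso list* has one member for each matrix $D=[D_1,\dots,D_d]\in\mathbb G^{H\times d}$. To obtain it, solve
$$
\widehat\beta_k\in\arg\min_\beta\ \frac1{2n}\sum_i(D_k^\top Y_i-X_i^\top\beta)^2+\lambda_n\|\beta\|_1,\qquad k=1,\dots,d,\tag{4}
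$$
and set to zero all but the $s$ rows of $[\widehat\beta_1,\dots,\widehat\beta_d]$ with largest norm. Problem (4) is lasso SIR with the slice scores of the pseudo-response left free.

In either list, discard each $W$ for which $W^\top\widehat\Sigma W$ is singular, and replace the others by $W(W^\top\widehat\Sigma W)^{-1/2}$. Call the result $\mathcal L$.

**Stage 2.** Using the second half, compute for each $W\in\mathcal L$
$$
\widehat\mu_{hj}=n^{-1}\sum_i(X_i-\widehat\Sigma Wz_i)Y_{ih}1\{z_i\in A_j\}.
$$
To estimate $\eta_{hj}$, we use the median device of Nemirovsky and Yudin (1983). Form $N=\lceil\ell\rceil$ disjoint blocks of size $n_0=\lfloor n/N\rfloor$. Fix a bounded, compactly supported kernel $K$ on $\mathbb R^d$, with integral one and vanishing moments of degrees $1,\dots,d-1$. With $b=n_0^{-1/(2d)}$, compute in each block
$$
\widehat r_h(z)=\frac1{n_0b^d}\sum_iY_{ih}K\Big(\frac{z-z_i}b\Big),\qquad
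\widetilde\eta_{hj}=\int_{A_j}\mathcal I\Big(\frac{\widehat r_h}{\phi_{I_d}}\Big)\phi_{I_d}\,dz.
$$
Let $\widehat\eta_{hj}$ be the median of $\widetilde\eta_{hj}$ over blocks. Define $\widehat R$ by substitution, and let
$$
\widehat J(W)=\Big\|n^{-1}\sum_iz_iT_i\Big\|^2+\Big(\sum_h\widehat\eta_{h0}\Big)^2.
$$
The estimator is
$$
\widehat B\in\arg\min\Big\{\widehat R(W):\ W\in\mathcal L,\ \widehat J(W)\le\min_{\mathcal L}\widehat J+\delta_n^{1/4}\Big\}.\tag{5}
$$

The lasso list has at most $(2n^2+1)^{Hd}$ members. For fixed $d$ and $H$, it therefore requires polynomially many lasso fits and $d$-dimensional integrals. The grid is chosen to simplify the proofs and is not meant for practical use.

## 4 Theoretical analysis

Fix $d$, $H$ and $L\ge1$. Below, $c$ and $C$ are positive constants that depend only on these quantities and the kernel. The dimensions $p$ and $s$ may grow with $n$.

**Condition 3.** The vector $(X,\varepsilon)$ is centered Gaussian, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, $\operatorname{Var}(\varepsilon)=1$, and $\sigma^2\ge1/L$. The matrix $B$ has at most $s$ non-zero rows and satisfies $B^\top\Sigma B=I_d$.

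**Condition 4.** Almost surely $Y_h=1\{\varepsilon>g_h(B^\top X)\}$, where $g_h$ and its partial derivatives up to order $\max(d,2)$ are continuous and bounded in absolute value by $L\exp(L\|u\|)$.

**Condition 5.** For every unit vector $a\in\mathbb R^d$, there are $h,h'$ and $\|u\|,\|u'\|\le L$ such that $a^\top\{\nabla g_h(u)-\nabla g_{h'}(u')\}\ge1/L$.

**Condition 6.** With $\Upsilon=(X^\top B,\varepsilon)^\top$, the $(d+1)$th singular value of $\operatorname{Cov}(\Upsilon,Y)$ is at least $1/L$.

Condition 3 restricts the endogeneity only by preventing $X$ from predicting $\varepsilon$ almost perfectly. Condition 4 is a smooth form of monotonicity. Condition 5 quantifies identification: if it fails for every $L$, the link of $T$ has a non-zero invariant direction, and by Theorem 1 the slices do not identify $\operatorname{col}(B)$. Condition 6 is the coverage condition of SIR, applied to all $d+1$ arguments of the link. It is needed only for the lasso list, so the exhaustive list also handles symmetric links and binary responses.

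Using Condition 4, choose $\omega\in(0,1]$, depending only on $d$ and $L$, such that
$$
\|\nabla g_h(u)-\nabla g_h(\tilde u)\|\le1/(4L)\quad\text{whenever }\|u\|\le L,\ \|u-\tilde u\|\le2\omega.\tag{6}
$$
The sets $A_j$, $j\ge1$, are the cubes of diameter $\omega$ in a regular grid that meet the ball $\|z\|\le2L$. In (4), take $\lambda_n=C_0\{\log(pn)/n\}^{1/2}$, for a fixed and sufficiently large $C_0=C_0(d,H,L)$.

Throughout this section we assume Conditions 3–5, and also Condition 6 if the lasso list is used. We measure error by
$$
\theta(W)=\|\mathcal P(\Sigma^{1/2}W)-\mathcal P(\Sigma^{1/2}B)\|.
$$

### 4.1 First stage results

**Lemma 1.** *If $\delta_n\le c$, then with probability at least $1-C/(pn)$:*

*(a) $|x^\top(\widehat\Sigma-\Sigma)x'|\le C\delta_n$ for all $2s$-sparse unit vectors $x,x'$;*

*(b) some $W^*\in\mathcal L$ has $\theta(W^*)\le C\delta_n$.*

Thus some choice of slice scores makes lasso SIR accurate despite endogeneity. The second stage must find such a choice from the data.

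### 4.2 Second stage results

The next lemma shows that $J$ separates $B$ from distant candidates, while $R$ grows linearly near $B$.

**Lemma 2.** *There is $\theta_0=\theta_0(d,H,L)>0$ such that, whenever $\|V-I_d\|\le1/2$:*

*(a) $0\le J(W)-J(B)\le C\theta(W)$ and $R(W)\le C\theta(W)$;*

*(b) $R(W)\ge c\,\theta(W)$ if $\theta(W)\le\theta_0$;*

*(c) $J(W)-J(B)\ge c$ if $\theta(W)\ge\theta_0$.*

**Lemma 3.** *Suppose $\delta_n\le c$ and the first half of the sample satisfies Lemma 1(a). With conditional probability at least $1-C/(pn)$, every $W\in\mathcal L$ satisfies*
$$
\|V-I_d\|\le C\delta_n,\qquad|\widehat R(W)-R(W)|\le C\delta_n,\qquad|\widehat J(W)-J(W)|\le C\delta_n^{3/8}.
$$

Combining the lemmas gives the main estimation result.

**Theorem 2.** *Assume Conditions 3–5 and use the exhaustive list, or assume Conditions 3–6 and use the lasso list. If $\delta_n\le c$, then with probability at least $1-C/(pn)$,*
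$$
\|\mathcal P(\widehat B)-\mathcal P(B)\|_F\le C\sqrt{\frac{s\log(pn)}n}.
$$
*If $B$ has exactly $s$ non-zero rows and $\mathcal P(B)_{jj}^{1/2}>C\delta_n$ for each of them, then on this event $\widehat B$ has the same non-zero rows as $B$.*

Compared with the bound of Nghiem et al. (2024), Theorem 2 needs no instruments and has no first-stage factor $r$. In exchange, it assumes joint normality and a smooth monotone link, and it excludes the links in Corollary 1(b).

### 4.3 Optimality

Consider the model
$$
y=\sum_{k=1}^d\psi(\beta_k^\top X)+\varepsilon,\qquad\psi(u)=\log\{1+\exp(u)\},\quad X\sim N(0,I_p),\tag{7}
$$
with orthonormal $\beta_1,\dots,\beta_d$ and standard normal $\varepsilon$ jointly Gaussian with $X$, where $\sigma^2\ge3/4$. For large enough $L$ it satisfies Conditions 3–5. When $\gamma=0$, $d=1$ and $H\ge2$, it also satisfies Condition 6.

**Theorem 3.** *(a) Let $2d\le s\le p/C$ and $\gamma=0$ in (7). For every estimator $\widehat B$, there is a $B$ with at most $s$ non-zero rows for which, with probability at least $1/2$,*
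$$
\|\mathcal P(\widehat B)-\mathcal P(B)\|_F\ge c\min\big[1,\{s\log(p/s)/n\}^{1/2}\big].
$$
*This remains true if instruments $Z$ are observed, where $(X,Z)$ has any fixed law and is independent of $\varepsilon$.*

*(b) Let $p\ge Cn$ and let $B$ be known in (7). For every estimator $\widehat\gamma$, there is a $\gamma$ with $\|\gamma\|=1/2$ for which $\|\widehat\gamma-\gamma\|\ge c$ with probability at least $1/2$.*

Part (a) matches Theorem 2 whenever $\log(pn)\le C\log(p/s)$, for example when $p\ge\max(n,s^2)$. Part (b) shows that this rate is attained in a regime where the endogeneity itself cannot be consistently estimated.

## 5 Discussion

For elliptical data and monotone links, instruments are needed for at most one direction of the index space, and only when the noise acts by shifting the indices. For the smooth Gaussian models of Section 4, dense endogeneity has no cost in the high-dimensional minimax rate.

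These conclusions concern the index space and the set of relevant covariates. The link itself is not identified, since replacing $\varepsilon$ by $\varepsilon+a^\top B^\top X$ and $f(u,e)$ by $f(u,e-a^\top u)$ leaves the data unchanged. Our estimator also takes $d$, $s$ and $L$ as known, one constant in its analysis comes from a compactness argument, and we have not studied it numerically. Natural next steps are a practical search over slice scores, rates for links close to those in Corollary 1(b), and models with several noise variables, such as those produced by measurement error.

## Appendix: Technical proofs

### A.1 Proof of Theorem 1 and Corollary 1

We use the rearrangement inequality of Hoeffding (1940). If $y$ and $\zeta$ are square integrable with quantile functions $Q$ and $q$, then $E(y\zeta)\le\int_0^1Qq$. If the distribution function $F_\zeta$ is continuous, equality holds exactly when $y$ is almost surely a nondecreasing function of $\zeta$. That function can be taken to be $Q\circ F_\zeta$.

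The statements are equivariant under linear changes of $X$, so take $\Sigma=I_p$. Regard $\mathbb R^p$ as the first $p$ coordinates of $\mathbb R^{p+1}$. The vector $G=(X,e)$ is spherical with identity covariance, and $y=\bar f(G)$, where $\bar f(x,e)=f(B^\top x,\gamma^\top x+\sigma e)$ is nondecreasing in $e$.

Write $\bar f=f\circ A^\top$, where $A=\begin{pmatrix}B&\gamma\\0&\sigma\end{pmatrix}$ has full column rank. The invariant directions of $\bar f$ are the vectors $w$ with $A^\top w\in N_f$. Their orthogonal complement is $\mathcal M=AN_f^\perp$, and $\mathcal M\cap\mathbb R^p=\mathcal S_0$. Since $G$ has a positive density, Fubini's theorem gives, for any subspace $\mathcal V\subseteq\mathbb R^{p+1}$,
$$
y\text{ is almost surely a function of the projection of }G\text{ onto }\mathcal V\iff\mathcal V\supseteq\mathcal M.\tag{8}
$$

Let $m=E(Gy)$. Reflecting $G$ in $\mathcal M$ preserves its law and leaves $y$ unchanged, so $m\in\mathcal M$. Given $X$, the variable $e$ is symmetric with a positive density. Moreover, $\bar f(X,\cdot)$ is nondecreasing, and non-constant with positive probability. Hence $m_{p+1}=E(ey)>0$, and
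$$
\mathcal M=\mathcal S_0\oplus\operatorname{span}(m).\tag{9}
$$

Fix $\mathcal W\subseteq\mathbb R^p$ and write $m=m_{\mathcal W}+\rho w$, with $m_{\mathcal W}\in\mathcal W$, $\rho>0$, and $w$ a unit vector orthogonal to $\mathcal W$. Then $w_{p+1}>0$ and $\|E(zy)\|=\|m_{\mathcal W}\|$. By sphericity, $\zeta=w^\top G$ has conditional quantile function $q_k(\cdot\mid z)$. Applying the rearrangement inequality given $z$ yields $\eta(\mathcal W)\ge E(y\zeta)=\rho$. Therefore
$$
J(\mathcal W)\ge\|m_{\mathcal W}\|^2+\rho^2=\|m\|^2,\tag{10}
$$
with equality exactly when $y=\tilde f(z,\zeta)$ almost surely for some $\tilde f$ nondecreasing in $\zeta$.

If equality holds, (8) gives $\mathcal M\subseteq\mathcal W+\operatorname{span}(m)$. Intersecting with $\mathbb R^p$ gives (iii).

Conversely, suppose (iii) holds. By (8) and (9), $y=\tilde f(z,\zeta)$ for some measurable $\tilde f$. Increasing $e$ with $X$ fixed leaves $z$ unchanged, moves $\zeta$ upward through the whole line, and does not decrease $\bar f$. Thus $\tilde f(z,\cdot)$ agrees almost everywhere with a nondecreasing function for almost every $z$, and equality holds in (10).

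Since $\operatorname{col}(B)$ satisfies (iii), we have $\min J=J\{\operatorname{col}(B)\}=\|m\|^2$. So (i) and (iii) are equivalent. They imply (ii), because $(X,\zeta)$ is a nonsingular linear image of $G$ and hence $y=\tilde f(z,\zeta)$ satisfies Conditions 1–2. Finally, if $\mathcal W$ is admissible, apply what we have proved to a model with index space $\mathcal W$. That model has the same function $J$, so (i) follows.

For the corollary, $N_f$ meets $\mathbb R^d\times\{0\}$ only at zero. It is therefore either $\{0\}$, which gives (a), or the span of a vector $(-v,1)$. In the second case $f$ is almost everywhere a function of $u+ev$, and $v\ne0$ because $y$ is not a function of $X$. This gives (b). ∎

### A.2 Proof of Proposition 1

Put $\bar f(x,e)=f(B^\top x,\gamma^\top x+e)$, and mark the second model with tildes. The conditional quantile functions of the two models are continuous, so they agree everywhere. With the increasing homeomorphism $\kappa=F_{\tilde e}^{-1}\circ F_e$, this means
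$$
\bar f(x,e)=\tilde f\{\tilde B^\top x,\tilde\gamma^\top x+\kappa(e)\}.
$$
Fix $w\perp\operatorname{col}(\tilde B)$ and set $\tau_\lambda(e)=\kappa^{-1}\{\kappa(e)+\lambda\tilde\gamma^\top w\}$. Then $\bar f(x+\lambda w,e)=\bar f\{x,\tau_\lambda(e)\}$.

Since $\gamma\notin\operatorname{col}(B)$, there is $v\perp\operatorname{col}(B)$ with $\gamma^\top v=1$, and then $\bar f(x+av,e)=\bar f(x,e+a)$. Evaluating $\bar f(x+av+\lambda w,e)$ in both orders and using strict monotonicity gives
$$
\tau_\lambda(e+a)=\tau_\lambda(e)+a\quad\text{for all }a.
$$
Thus $(\tau_\lambda)$ is a continuous one-parameter group of translations, so $\tau_\lambda(e)=e+\lambda b$ for some $b$. It follows that $(B^\top w,\gamma^\top w-b)\in N_f$, whence $B^\top w=0$. ∎

### A.3 Proof of Lemma 1

For fixed unit vectors $x,x'$, the variable $(x^\top X)(x'^\top X)$ has bounded sub-exponential norm. Apply Bernstein's inequality and take a union bound over $1/4$-nets of the unit spheres of all supports of size at most $2s$. There are at most $\exp(C\ell)$ pairs of net points, so (a) holds with probability at least $1-\exp(-\ell)$.

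For (b), it suffices to find a candidate $W_0$, before normalization, with $\|W_0-B\|_F\le C\delta_n$. By (a) it is not discarded, and $\theta(W_0)\le\|\Sigma^{1/2}(W_0-B)\|$. For the exhaustive list, round the entries of $B$ to $\mathbb G$.

For the lasso list, Condition 6 provides $D^*$ with $\|D^*\|\le C$ and $\operatorname{Cov}(\Upsilon,Y)D^*=\operatorname{Cov}(\Upsilon,B^\top X)$. Since $Y$ is a function of $\Upsilon$,
$$
E(XY^\top)D^*=\operatorname{Cov}(X,\Upsilon)\operatorname{Cov}(\Upsilon)^{-1}\operatorname{Cov}(\Upsilon,Y)D^*=\Sigma B.
$$
Round $D^*$ to $D\in\mathbb G^{H\times d}$, and let $\beta_k$ be column $k$ of $B$. Each coordinate of $X(D_k^\top Y-X^\top\beta_k)$ has mean $O(1/n)$ and bounded sub-exponential norm. By Bernstein's inequality, with probability at least $1-C/(pn)$,
$$
\Big\|n^{-1}\sum_iX_i(D_k^\top Y_i-X_i^\top\beta_k)\Big\|_\infty\le\lambda_n/2,\qquad k=1,\dots,d.\tag{11}
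$$

Theorem 7.16 of Wainwright (2019) states that, with probability at least $1-C\exp(-n/32)$, all $x$ satisfy
$$
x^\top\widehat\Sigma x\ge c\,x^\top\Sigma x-C\max_j\Sigma_{jj}\,\frac{\log p}n\|x\|_1^2.
$$
With $S$ the row support of $B$, this gives $x^\top\widehat\Sigma x\ge\kappa\|x\|^2$ on the cone $\|x_{S^c}\|_1\le3\|x_S\|_1$, for some $\kappa\ge c$. Under this restricted eigenvalue property and (11), Theorem 7.13 of the same book gives $\|\widehat\beta_k-\beta_k\|\le3\sqrt s\lambda_n/\kappa\le C\delta_n$.

Keeping the $s$ largest rows gives a nearest matrix with at most $s$ non-zero rows, so it at most doubles the Frobenius error. ∎

### A.4 Proof of Lemma 2

**Preliminaries.** The function $\mathcal I$ is concave and symmetric on $[0,1]$ and vanishes at the endpoints. Also $\mathcal I(\tau)=E[e1\{e>\Phi^{-1}(1-\tau)\}]\le C\tau^{3/4}$ by Hölder's inequality. Consequently
$$
|\mathcal I(a)-\mathcal I(a')|\le C|a-a'|^{3/4},\qquad a,a'\in\mathbb R.\tag{12}
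$$
The residual $X^\perp=X-\Sigma WV^{-1}W^\top X$ is independent of $W^\top X$, so
$$
F_h(z)=E\,\Phi\big[\{\gamma^\top x-g_h(B^\top x)\}/\sigma\big],\qquad x=\Sigma WV^{-1}z+X^\perp.\tag{13}
$$
Because $\gamma^\top\Sigma\gamma\le1$, both $[\gamma,B]^\top\Sigma WV^{-1}$ and the covariance of $[\gamma,B]^\top X^\perp$ have bounded norm. Differentiating (13) and using Condition 4 bounds the derivatives of $F_h$ up to order $d$ by $C\exp(C\|z\|)$. For bounded $z$, the argument of $\Phi$ lies in $[-C,C]$ with probability at least $1/2$. Hence
$$
\begin{gathered}
F_h\phi_V\text{ and its derivatives up to order }d\text{ are bounded by }C,\\
c\le F_h\le1-c\text{ on }A_j\quad\text{and}\quad c\le\eta_{hj}\le1,\qquad j\ge1.
\end{gathered}\tag{14}
$$

**An expansion.** Let $G=(\Sigma^{-1/2}X,e)\sim N(0,I_{p+1})$. For $x\in\mathbb R^p$ put $\bar x=(\Sigma^{1/2}x,0)$, so that $x^\top X=\bar x^\top G$, and use the same notation columnwise for matrices. Define
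$$
U=\bar WV^{-1/2},\qquad\Pi=I-UU^\top,\qquad\Delta=\Pi\bar B,\qquad M=\bar B^\top UV^{-1/2}.
$$
Both $U$ and $\bar B$ have orthonormal columns, and $\|\Delta\|=\theta:=\theta(W)$. The vector $\Pi G$ is independent of $z$, and $B^\top X=Mz+\Delta^\top G$.

Write $\varepsilon=a_0^\top B^\top X+\sigma_1\xi^\top G$, with $\sigma_1>0$ and $\xi$ a unit vector orthogonal to $\operatorname{col}(\bar B)$. Then $\|a_0\|\le1$, $\sigma\le\sigma_1\le1$, $\xi_{p+1}\ge\sigma$ and $\|\Pi\xi-\xi\|\le\theta$. With $k_h(u)=\{g_h(u)-a_0^\top u\}/\sigma_1$,
$$
Y_h=1\{\xi^\top G>k_h(Mz+\Delta^\top G)\}.
$$
Compare this with its linearization
$$
Y_h^\circ=1\{\xi^\top G>k_h(Mz)+\nabla k_h(Mz)^\top\Delta^\top G\}.
$$
The two thresholds are functions of $X$ and differ by at most $C\|\Delta^\top G\|^2\exp(C\|z\|+C\|\Delta^\top G\|)$. Given $X$, the density of $\xi^\top G$ is at most $1/\sigma$. Thus
$$
\Pr(Y_h\ne Y_h^\circ)\le C\theta^2.\tag{15}
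$$

Given $z$, the variable $Y_h^\circ$ indicates a half-space for $\Pi G$, with normal vector $\nu=\Pi\xi-\Delta\nabla k_h(Mz)$. For $w$ in the range of $\Pi$, it follows that
$$
E(w^\top G\,Y_h^\circ\mid z)=\mathcal I\{E(Y_h^\circ\mid z)\}\,w^\top\nu/\|\nu\|.
$$
Both $\nu$ and $\xi$ have last coordinate $\xi_{p+1}\ge\sigma$, so the map $x\mapsto x/\|x\|$ has bounded second derivative on the segment joining them. Therefore
$$
\nu/\|\nu\|=\xi^*-(I-\xi\xi^\top)\Delta\nabla k_h(Mz)+O\big[\theta^2\{1+\|\nabla k_h(Mz)\|^2\}\big],
$$
where $\xi^*=\xi+(I-\xi\xi^\top)(\Pi\xi-\xi)$ depends on neither $h$ nor $z$.

Now integrate over $\{z\in A_j\}$. Replacing $Y_h^\circ$ by $Y_h$ costs $O(\|w\|\theta^{3/2})$ on the left, by (15) and Hölder's inequality. It costs the same on the right, by (12), (15) and Jensen's inequality. Hence, for all $j\ge0$,
$$
E[w^\top G\,Y_h1\{z\in A_j\}]=\eta_{hj}\,w^\top\{\xi^*-(I-\xi\xi^\top)\Delta\,\alpha_{hj}\}+O(\|w\|\theta^{3/2}),\tag{16}
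$$
where
$$
\alpha_{hj}=\eta_{hj}^{-1}E[\mathcal I\{F_h(z)\}\nabla k_h(Mz)1\{z\in A_j\}],\qquad\|\eta_{hj}\alpha_{hj}\|\le C.
$$
For $w=\Pi\bar x$, the left side of (16) equals $x^\top\mu_{hj}$. The term in $\xi^*$ then cancels from the cross difference:
$$
x^\top(\eta_{h'j'}\mu_{hj}-\eta_{hj}\mu_{h'j'})
=\eta_{hj}\eta_{h'j'}\,w^\top(I-\xi\xi^\top)\Delta(\alpha_{h'j'}-\alpha_{hj})+O(\|w\|\theta^{3/2}).\tag{17}
$$

**Part (a).** Equation (17) gives $R(W)\le C\theta$. Let $m=E(GT)$, so that $J(W)\ge J(B)=\|m\|^2$ by Section A.1. Taking $j=0$ and $w=\Pi\xi$ in (16) and summing over $h$ gives
$$
\sum_h\eta_{h0}\le w^\top m+C\theta\le\|\Pi m\|+C\theta.
$$
Hence $J(W)\le\|U^\top m\|^2+\|\Pi m\|^2+C\theta=J(B)+C\theta$.

**Part (b).** Suppose $0<\theta\le1/2$. Choose a unit vector $a$ with $\|\Delta a\|=\theta$, and put
$$
x=(Ba-WV^{-1/2}U^\top\bar Ba)/\theta.
$$
When $W$ has at most $s$ non-zero rows, as all members of $\mathcal L$ do and as is assumed in this part of the lemma, $x$ is $2s$-sparse. Also $w=\Pi\bar x=\bar x=\Delta a/\theta$ is a unit vector, so $\|x\|\le\sqrt L$.

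Since $w_{p+1}=0$, we have $(\xi^\top w)^2\le1-\sigma^2$. The vector $a^*=\Delta^\top(I-\xi\xi^\top)w$ therefore satisfies
$$
\|a^*\|\ge a^\top a^*=\theta\{1-(\xi^\top w)^2\}\ge\sigma^2\theta.
$$
Apply Condition 5 in the direction of $a^*$ to obtain $(h,u)$ and $(h',u')$. The singular values of $M$ lie in $[1/2,2]$, so $M^{-1}u\in A_j$ and $M^{-1}u'\in A_{j'}$ for some $j,j'\ge1$. By (6), $\alpha_{hj}$ is within $1/(4L\sigma_1)$ of $\nabla k_h(u)$, and likewise for $\alpha_{h'j'}$. Thus
$$
|a^{*\top}(\alpha_{h'j'}-\alpha_{hj})|\ge\|a^*\|/(2L).
$$
Equations (14) and (17) give $R(W)\ge c\theta-C\theta^{3/2}$, which proves (b) for a sufficiently small $\theta_0$.

**Part (c).** Suppose instead that some sequence of models and matrices has $\theta(W)\ge\theta_0$ and $J(W)-J(B)\to0$. These quantities depend only on the functions $g_h$ and the joint law of $(B^\top X,V^{-1/2}z,\gamma^\top X,e)$. Sparsity plays no role, so we may realize every member of the sequence with $p=2d+1$, $\Sigma=I_p$ and $V=I_d$.

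By compactness and the Arzelà–Ascoli theorem, along a subsequence $B,W,\gamma,\sigma$ converge, and each $g_h$ and its gradient converge locally uniformly. By (13) and dominated convergence, the limit has $J(W)=J(B)$. It also has $\theta(W)\ge\theta_0$, $\sigma>0$ and $g_1\le\dots\le g_H$, and it satisfies Condition 5.

Let $(v,b)$ be an invariant direction of the limiting link $\sum_h1\{e>g_h(u)\}$. Its level sets give $g_h(u+\lambda v)=g_h(u)+\lambda b$ for all $h,u,\lambda$, so $v^\top\nabla g_h\equiv b$. Condition 5 forces $v=0$, and then $b=0$. Theorem 1 now gives $\operatorname{col}(W)=\operatorname{col}(B)$, a contradiction. ∎

### A.5 Proof of Lemma 3

Condition on the first half of the sample. Then $\mathcal L$ is fixed and $\log|\mathcal L|\le C\ell$. Each $W\in\mathcal L$ has at most $s$ non-zero rows and $W^\top\widehat\Sigma W=I_d$. Lemma 1(a) therefore gives, for all $2s$-sparse unit vectors $x$,
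$$
\|W\|\le C,\qquad\|V-I_d\|\le C\delta_n,\qquad\|x^\top(\widehat\Sigma W-\Sigma WV^{-1})\|\le C\delta_n.
$$
So $x^\top\widehat\mu_{hj}$ has bias $O(\delta_n)$ and is an average of independent variables with bounded sub-Gaussian norm. A union bound over $\mathcal L$ and $1/2$-nets of the sparse unit spheres shows that, with probability at least $1-\exp(-\ell)$, all $W,h,j$ satisfy
$$
\|\widehat\mu_{hj}-\mu_{hj}\|_{(2s)}\le C\delta_n,\qquad\Big\|n^{-1}\sum_iz_iT_i-V^{-1/2}E(zT)\Big\|\le C\delta_n.\tag{18}
$$

Next fix $W$ and a block. Abbreviate $\varphi=\phi_{I_d}$ and put $\mathcal E=\widehat r_h-F_h\varphi$. The densities $\phi_V$ and $\varphi$ differ by $O(\delta_n)$, both uniformly and in $L^1$. Both $b^d$ and $(n_0b^d)^{-1}$ equal $n_0^{-1/2}\le C\delta_n$. By (14), Taylor's theorem and the moment conditions on $K$,
$$
\sup_z|E\,\mathcal E(z)|\le C\delta_n,\qquad\sup_zE\,\mathcal E(z)^2\le C\delta_n.\tag{19}
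$$

For $F\in[c,1-c]$ and every real $a$,
$$
|\mathcal I(a)-\mathcal I(F)-\mathcal I'(F)(a-F)|\le C(a-F)^2.
$$
This follows from Taylor's theorem when $|a-F|\le c/2$, and from boundedness of $\mathcal I$ otherwise. For $j\ge1$, (14) thus gives
$$
\widetilde\eta_{hj}-\eta_{hj}=\int_{A_j}\mathcal I'(F_h)\mathcal E+O\Big(\int_{A_j}\mathcal E^2\Big)+O(\delta_n).
$$
The first term has mean $O(\delta_n)$ and is an average of $n_0$ independent variables bounded by $C$. With (19), this yields $E|\widetilde\eta_{hj}-\eta_{hj}|\le C\delta_n$. For $j=0$, (12) and (19) give
$$
E|\widetilde\eta_{h0}-\eta_{h0}|\le C\int\{E\,\mathcal E(z)^2\}^{3/8}\varphi(z)^{1/4}dz+C\delta_n\le C\delta_n^{3/8}.
$$

By Markov's inequality, a block error exceeds $\Lambda$ times the relevant bound with probability at most $1/\Lambda$. The error of the median does so with probability at most $2^N\Lambda^{-N/2}$. Since $N\ge\ell$, a large constant $\Lambda$ allows a union bound over all $W,h,j$, with total failure probability at most $\exp(-\ell)$. Combining these bounds with (18), and noting that $\|\mu_{hj}\|$ and $\eta_{hj}$ are bounded, proves the lemma. ∎

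### A.6 Proof of Theorem 2

Work on the events of Lemmas 1 and 3, with $\delta_n$ small. By Lemma 2(a),
$$
J(B)-C\delta_n^{3/8}\le\min_{\mathcal L}\widehat J\le\widehat J(W^*)\le J(B)+C\delta_n^{3/8}.
$$
So $W^*$ is feasible in (5). Every feasible $W$ has $J(W)-J(B)\le C\delta_n^{1/4}$, and hence $\theta(W)<\theta_0$ by Lemma 2(c). Since $\widehat B$ has at most $s$ non-zero rows, Lemma 2(b) applies and gives
$$
c\,\theta(\widehat B)\le R(\widehat B)\le\widehat R(W^*)+C\delta_n\le R(W^*)+2C\delta_n\le C'\delta_n.
$$
The eigenvalue bounds on $\Sigma$ imply $\|\mathcal P(\widehat B)-\mathcal P(B)\|_F\le\sqrt{2d}\,L\,\theta(\widehat B)$, which proves the first claim.

If row $j$ of $\widehat B$ is zero, then $\|\mathcal P(\widehat B)-\mathcal P(B)\|_F\ge\mathcal P(B)_{jj}^{1/2}$. Under the signal condition, $\widehat B$ therefore retains all $s$ relevant rows, and it has no others. ∎

### A.7 Proof of Theorem 3

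We first check the claims made about (7). Here $g_h(u)=t_h-\sum_k\psi(u_k)$. Conditions 4–5 hold because the derivatives of $\psi$ are bounded and $\psi'$ is strictly increasing. When $d=1$ and $\gamma=0$, Stein's identity gives, with $u\sim N(0,1)$,
$$
\operatorname{Cov}(\Upsilon,Y_h)=E[\phi\{t_h-\psi(u)\}(\psi'(u),1)^\top].
$$
The ratio of the two entries is the mean of $\psi'(u)$ in an exponential family with parameter $t_h$ and statistic $\psi(u)$. It is strictly increasing in $t_h$, since $\psi$ and $\psi'$ are both strictly increasing. This gives Condition 6.

We use Fano's inequality in the following form. If $M$ distributions have pairwise Kullback–Leibler divergence at most $\kappa$, every test among them errs with probability at least $1-(\kappa+\log2)/\log M$ under one of them.

For (a), the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) gives at least $\exp\{cs\log(p/s)\}$ unit vectors $v$, at mutual distance at least $1/2$, each supported on $s-d$ of the last $p-d$ coordinates. Let $\mathbf e_k$ be the coordinate vectors. For $\tau\le1/2$, set
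$$
\beta_1=(1-\tau^2)^{1/2}\mathbf e_1+\tau v,\qquad\beta_k=\mathbf e_k\quad(2\le k\le d).
$$
The resulting projections are at Frobenius distance at least $\tau/2$ from each other. Since $\psi$ is 1-Lipschitz, the divergence between any two sample distributions is at most $4n\tau^2$, whether or not $Z$ is observed. Taking $\tau^2=c\min\{1,s\log(p/s)/n\}$ proves (a).

For (b), take $\exp(cp)$ vectors $\gamma$ of norm $1/2$ at mutual distance at least $1/4$. Each model has $\sigma^2=3/4$, so the pairwise divergences are at most $4n/3$. Fano's inequality gives the claim when $p\ge Cn$. ∎
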